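\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Dbar}{\overline{D}}

\begin{document}
\title{Deformed Likelihood and Stationary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

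\begin{abstract}
Each $(h,\tau)$-divergence determines a deformed log-likelihood.
We ask when it is the actual log-likelihood of some dependent data, up to a normalizing term with a fixed sublinear order of growth.
On a finite nonatomic measure space, we prove that this happens if and only if certain explicit functions are Laplace transforms of positive measures.
In that case there are stationary ergodic data of this kind, and all data of this kind obey a law of large numbers and a local Sanov theorem.
In the escort gauge, if the deformed exponential function is itself such a Laplace transform and the densities are bounded, we obtain the data from a renewal process.
The canonical divergence and the Hessian metric of a deformed exponential family are then the Kullback--Leibler divergence and the Fisher information per unit time.
This applies to the full family of $q$-Gaussian densities with $q>1$.
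\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $\mu$ be a $\sigma$-finite Borel measure on a Polish space $\cX$.
If $p,p'$ are positive probability densities and $(X_k)_{k\in\N}$ are i.i.d.\ with law $p\mu$, then
\begin{equation}\label{classical}
\E\exp\left(\sum_{m=1}^k\log p'(X_m)-\sum_{m=1}^k\log p(X_m)\right)=1 .
\end{equation}
This identity gives information geometry its statistical meaning.
On an exponential family, it turns the normalization into a cumulant generating function, its Hessian into the Fisher information, and the Kullback--Leibler divergence into the rate of large deviations.
We study which deformations of this geometry come from data in the same way.

Our framework is that of Naudts and Zhang~\cite{NZ} and of Matsuzoe and Takatsu~\cite{MT}.
Fix an open interval $I\subset(0,\infty)$, a function $\tau\in C^\infty(I)$ with $\tau'>0$, and a function $h\in C^\infty(\tau(I))$ with $h''>0$.
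Set
\[
\ell\coloneqq h'\circ\tau,\qquad \chi\coloneqq\frac1{\ell'},\qquad s^\star\coloneqq h\circ\tau-\tau\ell,\qquad J\coloneqq\ell(I),
\]
and let $\exp_{h,\tau}\colon J\to I$ be the inverse of $\ell$.
We write $\II_\phi(p)\coloneqq\int_\cX\phi(p)\,d\mu$ for a function $\phi$ on~$I$.
The \emph{$(h,\tau)$-divergence} is
\begin{equation}\label{div}
D_{h,\tau}(p',p)\coloneqq\int_\cX\left[h(\tau(p'))-\ell(p)\tau(p')-s^\star(p)\right]d\mu .
\end{equation}
An \emph{$(h,\tau)$-exponential family} is an $n$-dimensional manifold $\cM$ of densities with a global coordinate system $\theta$ such that
\begin{equation}\label{family}
\ell(p(x))=\langle\theta(p),T(x)\rangle-c(x)-\psi(p)\quad\text{for }p\in\cM\text{ and }x\in\cX,
\end{equation}
where $\psi$ is smooth and $1,T_1,\dots,T_n$ are linearly independent modulo $\mu$-null sets (see \cite[Section~4]{MT}).
Under regularity assumptions, $\cM$ carries a Hessian structure in two cases \cite[Theorem~5.5, Proposition~5.7]{MT}.
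If $\II_\tau=1$ on $\cM$, the potential is $\psi-\II_{s^\star}$ and the canonical divergence is $D_{h,\tau}$.
If $\tau=\chi$, which we call the \emph{escort gauge}, the potential is $\psi$ and the canonical divergence is $D_{h,\tau}(p',p)/\II_\chi(p')$ (see also \cite{AOM}).

To connect this geometry with repeated trials, Matsuzoe and Takatsu introduced $(h,\tau)$-dependent random variables by deforming the product of densities \cite[Definition~1.4]{MT}.
They proved a law of large numbers for the location of $q$-Gaussian densities and left open the case of the covariance \cite[Theorem~1.5, Remark~7.10]{MT}.
We replace their definition by one which prescribes no form for the joint law and keeps~\eqref{classical} instead.

A \emph{process} is a jointly measurable family $(X_s)_{s\geq0}$ of $\cX$-valued random variables.
A sequence $(X_k)_{k\in\N}$ is regarded as the process $s\mapsto X_{\lfloor s\rfloor+1}$.
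Let $\cP$ be the set of Borel functions $p$ with $\int_\cX p\,d\mu=1$ whose values lie in a compact subset of $I$.
We define the occupation measure and the \emph{$(h,\tau)$-log-likelihood} by
\[
\xi_t(f)\coloneqq\int_0^tf(X_s)\,ds,\qquad L_t(p)\coloneqq\xi_t(\ell\circ p)+t\,\II_{s^\star}(p).
\]
Up to a term independent of $p$, the function $-L_t/t$ is \eqref{div} with $\tau(p')\mu$ replaced by $\xi_t/t$.
For $\tau=\mathrm{id}_I$, it is the criterion used in \cite{BHHJ,MTKE}.
For $\tau(z)=\chi(z)=z^q$, the function $L_t$ is the $q$-log-likelihood of \cite{FY,ST} up to a constant.

\begin{definition}\label{sample}
A process is an \emph{$(h,\tau)$-sample} of $p\in\cP$ if there exists a function $r\geq1$ with $r(t)=o(t)$ such that, for every $p'\in\cP$,
\[
Z_t(p')\coloneqq\E\exp\left(L_t(p')-L_t(p)\right)\quad\text{satisfies}\quad\log Z_t(p')=O(r(t))\quad\text{as }t\to\infty .
\]
The implied constant may depend on $p'$.
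\end{definition}

Thus $L_t$ is the exact log-likelihood of a family of laws, up to the term $\log Z_t$.
No independence, symmetry, stationarity or mixing is assumed.
For $p\in\cP$, set
\[
\kappa(p)\coloneqq\frac{1-\II_\tau(p)}{\II_\chi(p)},\qquad\widehat p\coloneqq\tau(p)+\kappa(p)\chi(p),\qquad K\coloneqq\kappa(\cP).
\]
Since $\cP$ is convex, $K$ is an interval, possibly a single point.
Our main result decides the existence of samples for every triple $(h,\tau,I)$.

\begin{theorem}\label{main}
Assume that $\mu$ is finite and nonatomic and that $\cP\neq\emptyset$.
Then the following four conditions are equivalent.
\begin{enumerate}
\item[(i)] Some $p\in\cP$ has an $(h,\tau)$-sample.
\item[(ii)] Every $p\in\cP$ has an $(h,\tau)$-sample.
\item[(iii)] Every $p\in\cP$ with $\kappa(p)$ in the relative interior of $K$ has a stationary ergodic $(h,\tau)$-sample.
\item[(iv)] For every $\kappa\in K$, there exists a positive measure $\rho_\kappa$ on $[0,\infty)$ such that
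\[
(\tau+\kappa\chi)(\exp_{h,\tau}(u))=\int_{[0,\infty)}e^{\beta u}\,d\rho_\kappa(\beta)\quad\text{for }u\in J .
\]
\end{enumerate}
Moreover, if a sequence of almost surely distinct random variables is an $(h,\tau)$-sample, then $e^\ell$ is an affine function.
\end{theorem}

For $\tau=\mathrm{id}_I$ we have $K=\{0\}$.
Then (iii) concerns every $p\in\cP$, and (iv) says that $\exp_{h,\tau}$ is a Laplace transform.
For $\mu(\cX)=1$, $\tau(z)=z^a$ and $\ell=\ln_q$ on $(0,\infty)$, samples exist exactly when $q\geq1$ and either $a\leq1$ or $a=q$ (Corollary~\ref{power}).
The last assertion of the theorem shows that no sequence with joint densities can serve as a sample unless $\ell$ is essentially the logarithm.

Next we show that every sample reproduces the geometry.
Define
\[
\Dbar(p',p)\coloneqq D_{h,\tau}(p',p)+\kappa(p')\int_\cX\left(\ell(p')-\ell(p)\right)\chi(p')\,d\mu .
\]
If $\II_\tau(p')=1$, then $\widehat{p'}=\tau(p')$ and $\Dbar(p',p)=D_{h,\tau}(p',p)$.
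If $\tau=\chi$, then $\widehat{p'}$ is the escort density $\chi(p')/\II_\chi(p')$ and $\Dbar(p',p)=D_{h,\tau}(p',p)/\II_\chi(p')$.
Hence $\Dbar$ includes both canonical divergences above.
For $T\colon\cX\to\R^n$, we write
\[
\eta(p)\coloneqq\int_\cX T\,\widehat p\,d\mu,\qquad E_{t,\ve}(p')\coloneqq\left\{\left|t^{-1}\xi_t(T)-\eta(p')\right|<\ve\right\}.
\]

\begin{theorem}\label{limit}
Let $\mu$ be finite and nonatomic, let $T\colon\cX\to\R^n$ be bounded and Borel, and consider any $(h,\tau)$-sample of $p\in\cP$.
Then $t^{-1}\xi_t(T)\to\eta(p)$ almost surely.
If $p'\in\cP$ and $\ell(p')-\ell(p)$ is an affine function of $T$, then
\begin{equation}\label{sanov}
\lim_{\ve\downarrow0}\limsup_{t\to\infty}\left|\frac1t\log\PP(E_{t,\ve}(p'))+\Dbar(p',p)\right|=0 .
\end{equation}
\end{theorem}

In the escort gauge there is a much simpler sample, and $\mu$ need not be finite.
Assume
\begin{equation}\label{super}
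\tau=\chi,\qquad\inf J=-\infty,\qquad\exp_{h,\tau}(u)=\int_{(0,\infty)}e^{\beta u}\,d\nu(\beta)\quad\text{for }u\in J,
\end{equation}
where $\nu$ is a positive measure.
Then $s^\star$ is affine, so we drop the term $t\,\II_{s^\star}$ from $L_t$.
Let $\cP^b$ be the set of Borel densities $p\colon\cX\to I$ with $\sup p<\sup I$.
For $p\in\cP^b$, define a probability measure on $\cX\times(0,\infty)$ by
\[
dR_p(x,\beta)\coloneqq e^{\beta\ell(p(x))}\,d\mu(x)\,d\nu(\beta).
\]
We draw independent pairs $(Y_k,B_k)$ from $R_p$ and let the process stay at $Y_k$ for time $B_k$.
Denote by $\PP_p$ the stationary version of this renewal process (see Section~\ref{concat}), by $N_t$ the index of the stay covering time $t$, and by $\cF_t$ the $\sigma$-field generated by the stays meeting $[0,t]$.

\begin{theorem}\label{renewal}
Let $\mu$ be $\sigma$-finite and assume \eqref{super}.
For $p,p'\in\cP^b$, the following hold.
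\begin{enumerate}
\item\label{r1}
Under $\PP_p$, the states $Y_1,Y_2,\dots$ have law $p\mu$, each $X_s$ has the escort law $\widehat p\mu$, and $\log Z_t(p')$ is bounded in $t$.
\item\label{r2}
If $\Dbar(p',p)<\infty$, then
$D_{\mathrm{KL}}(\PP_{p'}|_{\cF_t},\PP_p|_{\cF_t})-t\Dbar(p',p)$ is a finite constant.
\end{enumerate}
Suppose in addition that $p,p'$ belong to an $(h,\tau)$-exponential family $\cM\subset\cP^b$ as in \eqref{family}, and set $g\coloneqq(\partial_i\partial_j\psi|_p)_{i,j}$.
\begin{enumerate}
\setcounter{enumi}{2}
\item\label{r3}
$\PP_p$-almost surely, $t^{-1}\xi_t(T)\to\eta(p)$, the function $L_t$ has a unique maximizer $p_t$ on $\cM$ for large $t$, and $p_t\to p$.
Moreover, $\sqrt t\,(\theta(p_t)-\theta(p))$ converges in law to $\mathcal N(0,g^{-1})$, and the laws on $\cF_t$ indexed by $\cM$ are locally asymptotically normal at $p$ with Fisher information~$g$.
\item\label{r4}
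The relation \eqref{sanov} holds under $\PP_p$.
For every bounded Borel function $\varphi$, every $a>0$ and all small $\ve>0$,
\[
\lim_{t\to\infty}\PP_p\left(N_t\geq2,\ \left|\frac1{N_t-1}\sum_{k=1}^{N_t-1}\varphi(Y_k)-\int_\cX\varphi p'\,d\mu\right|<a\ \middle|\ E_{t,\ve}(p')\right)=1 .
\]
\end{enumerate}
\end{theorem}

In this picture $p$ counts visits, the escort density measures time, and the conformal factor $1/\II_\chi$ is the number of visits per unit time.
Claim~\eqref{r4} is a Gibbs conditioning principle: a constraint on the time average of $T$ makes the visited states follow the deformed exponential density with that escort expectation.
The theorem covers the $q$-Gaussian family with both location and covariance (Remark~\ref{gauss}).
We also prove that the law of the holding times is forced on any stationary ergodic sample whose error $\log Z_t$ is locally uniformly bounded (Theorem~\ref{ties}).

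The closest earlier work that we know is that of Broniatowski and Cao~\cite{BC} and Broniatowski and Stummer~\cite{BS}.
They attach i.i.d.\ weights to sample points and obtain, as a rate of large deviations, the Csisz\'ar divergence generated by the Cram\'er transform of the weights.
Our constructions share the idea of random weights.
The main difference is the necessity in Theorem~\ref{main}, which ranges over all processes.
Suyari and Scarfone~\cite{SS1,SS2} derive the $\alpha$-divergence as a rate for $q$-binomial laws, defined separately for each sample size.
Naudts~\cite{N} proved a Cram\'er--Rao inequality with escort expectations, and Claim~\eqref{r3} gives an experiment in which the Hessian of $\psi$ is the ordinary Fisher information.
The representation in \eqref{super} is that of superstatistics~\cite{BeC}, where $\beta$ is an inverse temperature.

The paper proceeds as follows.
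Section~\ref{pre} collects notation and standard facts.
Section~\ref{random} shows how random perturbations of a density detect repeated values of a process.
We prove Theorems~\ref{main}, \ref{limit} and~\ref{renewal} in Sections~\ref{pf1}, \ref{pf2} and~\ref{pf3}, respectively.
Section~\ref{hold} treats the uniqueness of the holding times.

\section{Preliminaries}\label{pre}
\subsection{Notation}
Except in Section~\ref{pf3}, we assume that $\mu$ is finite and nonatomic and that $\cP\neq\emptyset$.
We then identify $\cX$ with $[0,1)$ by a Borel isomorphism.
We write $\|f\|$ for the supremum norm of a bounded Borel function, and $\omega(f)$ and $|\omega|$ for the integral of $f$ and the total mass of a finite measure $\omega$.
The letter $C$ denotes positive constants independent of $t$.

Set $u_p\coloneqq\ell\circ p$, and define functions on $J$ by
\[
G\coloneqq\exp_{h,\tau},\qquad W\coloneqq-s^\star\circ G,\qquad V_\kappa\coloneqq W+\kappa G\quad\text{for }\kappa\in\R .
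\]
Since $(s^\star)'=-\tau/\chi$, we have $G'=\chi\circ G$ and $W'=\tau\circ G$.
Thus the function in Condition~(iv) is $V_\kappa'$, and $\widehat p=V'_{\kappa(p)}(u_p)$.
For $p,p'\in\cP$ and every $\kappa\in\R$, we have
\begin{align}
\Gamma(p',p)\coloneqq\II_{s^\star}(p)-\II_{s^\star}(p')&=\int_\cX\left(V_\kappa(u_{p'})-V_\kappa(u_p)\right)d\mu,\label{Gam}\\
\int_\cX V_\kappa'(u_p)\,d\mu&=1+(\kappa-\kappa(p))\II_\chi(p),\label{mass}\\
L_t(p')-L_t(p)&=\xi_t(u_{p'}-u_p)-t\Gamma(p',p),\label{LL}\\
\Dbar(p',p)&=\int_\cX(u_{p'}-u_p)\,\widehat{p'}\,d\mu-\Gamma(p',p).\label{Dform}
\end{align}

\subsection{Normalization}
We call $\delta>0$ \emph{admissible} for $p\in\cP$ if $u_p(\cX)+[-2\delta,2\delta]$ lies in a compact subset of $J$.
For $\|f\|\leq\delta$, there is then a unique $\psi_p(f)\in[-\delta,\delta]$ with
\[
p_f\coloneqq G(u_p+f-\psi_p(f))\in\cP .
\]
The map $\psi_p$ is $1$-Lipschitz because $G$ is increasing.
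Set
\[
\Lambda_p(f)\coloneqq\psi_p(f)+\int_\cX\left(W(u_p+f-\psi_p(f))-W(u_p)\right)d\mu,
\]
so that $L_t(p_f)-L_t(p)=\xi_t(f)-t\Lambda_p(f)$.
Given a sample of $p$ and $p'\in\cP$, define a probability measure by
\[
\Q_t^{p'}\coloneqq Z_t(p')^{-1}e^{L_t(p')-L_t(p)}\,\PP .
\]
For small $\|f\|$, it satisfies
\begin{equation}\label{tilt}
\log\E_{\Q_t^{p'}}e^{\xi_t(f)}=t\Lambda_{p'}(f)+\log Z_t(p'_f)-\log Z_t(p').
\end{equation}

We also need an averaged version of $\Lambda_p$.
For a Borel set $A\subset\cX$ and a probability measure $\pi$ on $[-\delta,0]$, let $\lambda=\psi_p[A,\pi]\in[-\delta,0]$ solve
$\iint G(u_p+v\one_A-\lambda)\,d\mu\,d\pi(v)=1$, and set
\[
\Lambda_p[A,\pi]\coloneqq\lambda+\iint\left(W(u_p+v\one_A-\lambda)-W(u_p)\right)d\mu\,d\pi(v).
\]
We write $\pi_\ve$ for the mixture which gives weight $\ve$ to $\pi$ and weight $1-\ve$ to the point $0$.

\begin{lemma}\label{deriv}
As $\ve\downarrow0$, we have $\Lambda_p(\ve f)=\ve\int_\cX f\,\widehat p\,d\mu+o(\ve)$ and
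\[
\Lambda_p[A,\pi_\ve]=\ve\int\!\!\int_A\left(V_{\kappa(p)}(u_p+v)-V_{\kappa(p)}(u_p)\right)d\mu\,d\pi(v)+o(\ve).
\]
\end{lemma}
\begin{proof}
In both cases the normalization $\lambda$ is differentiable in $\ve$ by the implicit function theorem.
The equation defining $\lambda$ allows us to replace $W$ by $V_{\kappa(p)}$ in the definition of $\Lambda_p$.
After this replacement, the partial derivative in $\lambda$ at $(\ve,\lambda)=(0,0)$ is $1-\int_\cX\widehat p\,d\mu=0$.
The partial derivative in $\ve$ is the stated coefficient.
\end{proof}

\subsection{Laplace transform}
A \emph{Stieltjes sequence} is the sequence of moments $(m_j)_{j\geq0}$ of a finite positive measure on $[0,\infty)$.
By Stieltjes' theorem, this is equivalent to the positive semidefiniteness of all the Hankel matrices $(m_{i+j})$ and $(m_{i+j+1})$ (see \cite[Chapter~3]{Sch}).
Hence a termwise limit of Stieltjes sequences is a Stieltjes sequence.

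\begin{lemma}\label{laplace}
Let $F\in C^\infty(J)$.
If $(F^{(j)}(u))_{j\geq0}$ is a Stieltjes sequence for every $u\in J$, then $F(u)=\int e^{\beta u}d\rho(\beta)$ on $J$ for a positive measure $\rho$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
All derivatives of $F$ are nonnegative.
By Bernstein's theorem \cite[Chapter~IV]{W}, $F$ is analytic and equals its Taylor series at $u_0\in J$ on $[u_0,\sup J)$.
If $m$ represents the derivatives at $u_0$, then monotone convergence gives $F(u)=\int e^{\beta(u-u_0)}dm(\beta)$ on that interval.
Both sides are analytic on $J$, so they agree on $J$.
\end{proof}

\subsection{Stationary concatenation}\label{concat}
A process is \emph{stationary ergodic} if $X_s=X_0\circ\vartheta_s$ for a measurable ergodic flow $(\vartheta_s)_{s\in\R}$ preserving $\PP$.
It is then defined for all $s\in\R$.

Let $R$ be the law of a random piece of path whose duration $B>0$ has finite mean $\bar B$.
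Take independent pieces indexed by $k\in\mathbb Z$.
For $k\neq0$, the $k$th piece has law $R$.
The $0$th piece is drawn together with a number $S$ from the law $\bar B^{-1}\one_{\{0<S<B\}}\,dR\,dS$.
We lay the pieces end to end so that the $0$th piece ends at time $S$, and call the result the \emph{stationary concatenation} of $R$.
It is the special flow over a Bernoulli shift, hence stationary ergodic \cite[Chapter~11]{CFS}.
The index $N_t$ of the piece covering time $t\geq0$ is a stopping time for the successive pieces, with $S$ revealed at the start.

\section{Random perturbation}\label{random}
A rapidly oscillating perturbation of $u_p$ is averaged out by the diffuse part of $\xi_t$, but not by its atoms.
The next lemma makes this precise.
The computation is the one underlying Kallenberg's representation of exchangeable random measures \cite[Chapter~1]{Ka}, although no symmetry of the process is assumed here.

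For $0\leq s\leq t$, $v\leq0$ and $\beta\geq0$, set
\[
H_s^t\coloneqq\xi_t(\{X_s\}),\qquad k_v(\beta)\coloneqq\int_0^ve^{\beta w}\,dw,\qquad k_\pi\coloneqq\int k_v\,d\pi(v).
\]
The function $k_v$ is continuous, nonpositive and nondecreasing, and $|k_v(\beta)|\leq\min\{|v|,1/\beta\}$.

\begin{lemma}\label{color}
Let $\delta$ be admissible for $p\in\cP$, and let $t,M>0$.
Suppose that a probability measure $\Q$ satisfies
\[
\left|\log\E_\Q e^{\xi_t(f)}-t\Lambda_p(f)\right|\leq M\quad\text{whenever }\|f\|\leq\delta .
\]
Then, for every Borel set $A$, every probability measure $\pi$ on $[-\delta,0]$ and $0<\ve\leq1/2$,
\[
\left|\log\E_\Q\exp\left(\ve\int_0^t\one_A(X_s)k_\pi(H^t_s)\,ds\right)-t\Lambda_p[A,\pi_\ve]\right|\leq M+t\delta\ve^2 .
\]
\end{lemma}
\begin{proof}
Let $U_j(x)$ be the dyadic interval of length $2^{-j}$ containing $x\in[0,1)$.
Assign independent values with law $\pi_\ve$ to these intervals.
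Let $f_j(x)$ be the value of $U_j(x)$ if $x\in A$, and $0$ otherwise.
We denote the expectation over these values by $\mathbf E$.
By the assumption and Fubini's theorem,
\begin{equation}\label{avg}
e^{-M}\,\mathbf Ee^{t\Lambda_p(f_j)}\leq\E_\Q\,\mathbf Ee^{\xi_t(f_j)}\leq e^M\,\mathbf Ee^{t\Lambda_p(f_j)} .
\end{equation}

Set $\lambda\coloneqq\psi_p[A,\pi_\ve]$.
For $F=G,W$, the integral $\int_\cX F(u_p+f_j-\lambda)\,d\mu$ is a sum of independent terms.
Its mean is $\iint F(u_p+v\one_A-\lambda)\,d\mu\,d\pi_\ve$, and its variance is at most $C\sup_x\mu(U_j(x))$.
This tends to $0$ since $\mu$ is finite and nonatomic.
On compact subintervals of $J$, the derivative $G'$ has a positive lower bound and $W$ is Lipschitz.
Hence $\psi_p(f_j)\to\lambda$ and $\Lambda_p(f_j)\to\Lambda_p[A,\pi_\ve]$ in probability, and these variables are uniformly bounded.

Next, define a bounded continuous function on $[0,\infty)$ by
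\[
\phi(\beta)\coloneqq\frac1\beta\log\int e^{\beta v}\,d\pi_\ve(v)=\frac1\beta\log\left(1+\ve\beta k_\pi(\beta)\right),\qquad\phi(0)\coloneqq\ve k_\pi(0).
\]
By independence,
\[
\log\mathbf Ee^{\xi_t(f_j)}=\int_A\phi\left(\xi_t(A\cap U_j(x))\right)d\xi_t(x)\xrightarrow{j\to\infty}\int_0^t\one_A(X_s)\phi(H^t_s)\,ds .
\]
Since $|\log(1+y)-y|\leq y^2$ for $|y|\leq1/2$, we have $|\phi-\ve k_\pi|\leq\ve^2\beta k_\pi^2\leq\delta\ve^2$.
Letting $j\to\infty$ in \eqref{avg} by bounded convergence proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{pf1}
\subsection{Necessity}
We first use the Baire category theorem to obtain the uniform bound required in Lemma~\ref{color}.
We then extract a positive measure by the Hahn--Banach theorem.

\begin{proposition}\label{dense}
Suppose that some $p\in\cP$ has an $(h,\tau)$-sample.
Let $\Sigma\subset[0,\infty)$ be a closed set such that, for each $t\in\N$, almost surely $H^t_s\in\Sigma$ for almost every $s\in[0,t]$.
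Then, for a dense set of $(\kappa,u)\in K\times J$, there is a finite positive measure $m$ on $\Sigma$ with
\begin{equation}\label{moments}
V_\kappa^{(j+1)}(u)=\int_\Sigma\beta^j\,dm(\beta)\quad\text{for all }j\geq0 .
\end{equation}
\end{proposition}
\begin{proof}
Fix $p'\in\cP$ and $u_0\in J$.
We find a point satisfying \eqref{moments} arbitrarily close to $(\kappa(p'),u_0)$.
Let $A_0$ have small positive measure.
Define $p_0$ to be $G(u_0)$ on $A_0$ and $p'$ plus a constant outside $A_0$, where the constant makes the integral equal to $1$.
Then $p_0\in\cP$, and $\kappa(p_0)\to\kappa(p')$ as $\mu(A_0)\to0$.
Let $\delta_0$ be small and admissible for $p_0$.

For each $t$, the map $f\mapsto\log Z_t((p_0)_f)$ is Lipschitz on the open ball $\{\|f\|<\delta_0\}$ of the Banach space of bounded Borel functions.
By Definition~\ref{sample}, this ball is the union over $M\in\N$ of the relatively closed sets
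\[
\left\{f\ \middle|\ |\log Z_t((p_0)_f)|\leq Mr(t)\text{ for all }t\in\N\right\}.
\]
One of them has an interior point $f_1$.
Since simple functions are dense, we may assume that $u_{p_0}+f_1$ is simple.
Then $p_1\coloneqq(p_0)_{f_1}$ is simple and $\|u_{p_1}-u_{p_0}\|\leq2\delta_0$.
Choose $A\subset A_0$ of positive measure on which $u_{p_1}$ is a constant $u$, and set $\kappa\coloneqq\kappa(p_1)$.
The point $(\kappa,u)$ is as close to $(\kappa(p'),u_0)$ as we wish.

For small $\|f\|$ we have $(p_1)_f=(p_0)_{f_1+f}$.
Hence \eqref{tilt} gives a number $\delta$, admissible for $p_1$, such that
\begin{equation}\label{unif}
\left|\log\E_{\Q_t^{p_1}}e^{\xi_t(f)}-t\Lambda_{p_1}(f)\right|\leq2Mr(t)\quad\text{for }\|f\|\leq\delta\text{ and }t\in\N .
\end{equation}
On the space $C_0(\Sigma)$ of continuous functions vanishing at infinity, define
\[
\Phi(\phi)\coloneqq\limsup_{\N\ni t\to\infty}\frac1t\log\E_{\Q_t^{p_1}}\exp\left(\int_0^t\one_A(X_s)\phi(H^t_s)\,ds\right).
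\]
This functional is monotone, is convex by H\"older's inequality, and satisfies $|\Phi(\phi)|\leq\sup|\phi|$.
Therefore $\dot\Phi(\phi)\coloneqq\lim_{\ve\downarrow0}\Phi(\ve\phi)/\ve$ exists, is monotone and sublinear, and obeys the same bound.
By \eqref{unif} and Lemma~\ref{color}, we have $|\Phi(\ve k_\pi)-\Lambda_{p_1}[A,\pi_\ve]|\leq\delta\ve^2$.
Lemma~\ref{deriv} now yields
\begin{equation}\label{linear}
\dot\Phi(k_\pi)=\mu(A)\int\left(V_\kappa(u+v)-V_\kappa(u)\right)d\pi(v)
\end{equation}
for every probability measure $\pi$ on $[-\delta,0]$.

Let $\pi$ be the uniform distribution on $[-\delta,0]$.
By the Hahn--Banach theorem, there is a linear functional on $C_0(\Sigma)$ which is dominated by $\dot\Phi$ and agrees with it at $k_\pi$.
It is bounded, and it is positive because $\dot\Phi(\phi)\leq0$ for $\phi\leq0$.
By the Riesz representation theorem, it is given by a finite positive measure on $\Sigma$, which we write as $\mu(A)m$.
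Applying \eqref{linear} to point masses, we obtain
\[
\int_\Sigma k_v\,dm\leq V_\kappa(u+v)-V_\kappa(u)\quad\text{for }v\in[-\delta,0].
\]
By the choice of the functional, the two sides have the same integral with respect to $\pi$.
Both are continuous in $v$, so they coincide.
Differentiating $j+1$ times on $(-\delta,0)$ and letting $v\uparrow0$ gives \eqref{moments} by monotone convergence.
\end{proof}

\subsection{Sufficiency}
Assume Condition~(iv), and fix $p\in\cP$ with $\kappa(p)$ in the relative interior of $K$.
By \eqref{LL}, a piece of path with occupation measure $\omega$ contributes
\[
y_{p'}(\omega)\coloneqq\omega(u_{p'}-u_p)-|\omega|\,\Gamma(p',p)
\]
to $L_t(p')-L_t(p)$.
We construct pieces that nearly satisfy \eqref{classical} for all $p'$ at once.

\begin{lemma}\label{piece}
There exist random measures $(\omega_n)_{n\in\N}$ on $\cX$ with $n\leq|\omega_n|\leq2n$ such that, for every $p'\in\cP$,
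\[
\E e^{y_{p'}(\omega_n)}\leq1\quad\text{for all }n,\qquad\E e^{y_{p'}(\omega_n)}\geq n^{-2}\quad\text{for all large }n .
\]
\end{lemma}
\begin{proof}
For $\kappa\in K$ and $p'\in\cP$, let $\mathsf P^\kappa_{p'}$ be the law of the Poisson point process $\{(l_i,x_i,\beta_i)\}$ on $(0,\infty)\times\cX\times(0,\infty)$ with intensity
$\beta^{-1}e^{\beta u_{p'}(x)}\,dl\,d\mu(x)\,d\rho_\kappa(\beta)$.
Note that $\rho_\kappa$ is affine in $\kappa$ by the uniqueness of the Laplace transform.
Set
\[
\zeta_l\coloneqq l\rho_\kappa(\{0\})\mu+\sum_{l_i\leq l}\beta_i\delta_{x_i},\qquad\Delta_l\coloneqq|\zeta_l|-l .
\]
If $u_{p'}+f$ takes values in a compact subset of $J$, then Campbell's formula \cite[Chapter~3]{Ki} gives
\begin{equation}\label{campbell}
\log\mathsf E^\kappa_{p'}e^{\zeta_l(f)}=l\int_\cX\left(V_\kappa(u_{p'}+f)-V_\kappa(u_{p'})\right)d\mu .
\end{equation}
It follows from \eqref{Gam}, \eqref{campbell} and the independence of increments that, for every $\kappa\in K$,
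\[
M_l\coloneqq\exp\left(\zeta_l(u_{p'}-u_p)-l\,\Gamma(p',p)\right)
\]
is the density process of $\mathsf P^\kappa_{p'}$ with respect to $\mathsf P^\kappa_p$.
By \eqref{mass}, $\Delta$ is under $\mathsf P^\kappa_{p'}$ a L\'evy process without negative jumps and with mean $(\kappa-\kappa(p'))\II_\chi(p')$ per unit time.

We have $\log M_l=y_{p'}(\zeta_l)$ whenever $\Delta_l=0$.
Accordingly, define
\[
\sigma\coloneqq\min\left\{\inf\{l\geq n\mid\Delta_l\leq0\},\,2n\right\},\qquad F\coloneqq\{\Delta_\sigma=0\}.
\]
Since there are no negative jumps, $F\supset\{\Delta_n\geq0\geq\Delta_{2n}\}$.

We now choose $\kappa$ at random from a law $\gamma_n$ on $K$, and write $\mathsf P_{p'}\coloneqq\int\mathsf P^\kappa_{p'}\,d\gamma_n(\kappa)$.
By Wald's identity,
\begin{equation}\label{wald}
\mathsf E_p\Delta_\sigma=\II_\chi(p)\int_K(\kappa-\kappa(p))\,\mathsf E^\kappa_p\sigma\,d\gamma_n(\kappa).
\end{equation}
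We select $\gamma_n$ so that this vanishes.
If $K$ is a point, there is nothing to select.
Otherwise, let $\gamma$ be the standard Gaussian law conditioned on $K$, take $\kappa_-<\kappa(p)<\kappa_+$ in $K$, and set
\[
\gamma_n\coloneqq b\gamma+(1-b)\left(a_n\delta_{\kappa_+}+(1-a_n)\delta_{\kappa_-}\right).
\]
Since $n\leq\sigma\leq2n$, there is $b\in(0,1)$ independent of $n$ such that \eqref{wald} is positive for $a_n=1$ and negative for $a_n=0$.
Hence it vanishes for some $a_n\in(0,1)$.

Under $\mathsf P_p$, define $\omega_n\coloneqq\zeta_\sigma$ on $F$, and let $\omega_n$ be the mean measure $\mathsf E_p[\zeta_\sigma\mid F^c]$ on $F^c$ if this event has positive probability.
Since $\mathsf E_p[\Delta_\sigma\one_{F^c}]=\mathsf E_p\Delta_\sigma=0$, the mass of this mean measure is $\mathsf E_p[\sigma\mid F^c]$.
Thus $n\leq|\omega_n|\leq2n$, and $y_{p'}(\omega_n)$ equals $\log M_\sigma$ on $F$ and $\mathsf E_p[\log M_\sigma\mid F^c]$ on $F^c$.
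Optional stopping and Jensen's inequality give
\[
\mathsf P_{p'}(F)=\mathsf E_p[M_\sigma\one_F]\leq\mathsf E_pe^{y_{p'}(\omega_n)}\leq\mathsf E_pM_\sigma=1 .
\]

It remains to bound $\mathsf P_{p'}(F)$ from below.
Set $\varsigma^2\coloneqq\int_\cX V''_{\kappa(p')}(u_{p'})\,d\mu$.
If $\varsigma=0$, then $\rho_{\kappa(p')}$ is concentrated at $0$ and $V'_{\kappa(p')}$ is constant.
By \eqref{mass}, $K$ is then a point and $\Delta\equiv0$, so that $\mathsf P_{p'}(F)=1$.
Suppose $\varsigma>0$.
For any $\kappa_n\in K$ with $|\kappa_n-\kappa(p')|\leq1/n$, Taylor's formula in \eqref{campbell} gives
\[
\log\mathsf E^{\kappa_n}_{p'}e^{v\Delta_n/\sqrt n}\to\tfrac12\varsigma^2v^2\quad\text{for }v\in\R .
\]
Hence $(\Delta_n,\Delta_{2n}-\Delta_n)/\sqrt n$ converges in law to a pair of i.i.d.\ centered Gaussian variables, and $\mathsf P^{\kappa_n}_{p'}(\Delta_n\geq0\geq\Delta_{2n})\to1/8$.
As the sequence $(\kappa_n)$ is arbitrary, we conclude for large $n$ that
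\[
\mathsf P_{p'}(F)\geq\tfrac19\gamma_n\left(\{|\kappa-\kappa(p')|\leq1/n\}\right)\geq n^{-2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{stationary}
The density $p$ has a stationary ergodic $(h,\tau)$-sample with $r(t)=O(\sqrt t\log t)$.
\end{proposition}
\begin{proof}
The quantile function of a finite measure $\omega$ on $[0,1)$ is a path of duration $|\omega|$ with occupation measure $\omega$, and it depends measurably on $\omega$.
We associate with $\omega$ the path which repeats the quantile function of $\omega/N$ exactly $N\coloneqq\lceil|\omega|\rceil$ times.
This path has period at most $1$.
Hence a subinterval of relative length $\alpha\in[0,1]$ contributes $\alpha y_{p'}(\omega)+O(1)$ to $L_t(p')-L_t(p)$, where the error depends only on $p,p'$.

Choose a label $n\in\N$ with probability $w_n$ proportional to $n^{-3}$, and take the path associated with $\omega_n$.
This piece has finite mean duration.
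Let $(X_s)$ be its stationary concatenation.
Fix $p'\in\cP$, and let $y_k$ be the value of $y_{p'}$ on the $k$th piece.

We have $N_t\leq t+1$ and $e^{\alpha y}\leq1+e^y$.
Therefore
\[
e^{L_t(p')-L_t(p)}\leq C(1+e^{y_0})\sum_{1\leq k\leq t+1}e^{y_1+\dots+y_{k-1}}(1+e^{y_k}).
\]
Lemma~\ref{piece} gives $\E e^{y_k}\leq1$ for $k\geq1$.
The $0$th piece is biased by its duration, so $\E e^{y_0}\leq\sum_n2nw_n<\infty$.
By independence, $Z_t(p')\leq C(t+1)$.

For the lower bound, let $t$ be large, and set $n\coloneqq\lceil\sqrt t\,\rceil$ and $z_n\coloneqq\E e^{y_{p'}(\omega_n)}$.
We restrict the expectation to the event that the $0$th piece has label $1$ and the pieces $1,\dots,N_t$ have label $n$.
On this event,
\[
N_t\leq n+1,\qquad L_t(p')-L_t(p)\geq y_1+\dots+y_{N_t}-Cn .
\]
Let $\widetilde\E$ denote the expectation for which the $0$th piece is conditioned to have label $1$ and the later pieces have the law of $\omega_n$ tilted by $e^{y_{p'}}/z_n$.
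Since $N_t$ is a stopping time,
\[
Z_t(p')\geq C^{-1}e^{-Cn}\,\widetilde\E(w_nz_n)^{N_t}\geq C^{-1}e^{-Cn}(w_nz_n)^{n+1}.
\]
Together with $z_n\geq n^{-2}$, this gives $\log Z_t(p')\geq-C\sqrt t\log t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assume (i), and apply Proposition~\ref{dense} with $\Sigma=[0,\infty)$.
Each $V_\kappa^{(j+1)}(u)$ is continuous in $(\kappa,u)$, so $(V^{(j+1)}_\kappa(u))_{j\geq0}$ is a Stieltjes sequence for all $(\kappa,u)\in K\times J$.
Lemma~\ref{laplace} gives (iv).
Proposition~\ref{stationary} shows that (iv) implies (iii).
The relative interior of $K$ is nonempty, so (iii) implies (i).

It is clear that (ii) implies (i).
Conversely, take a sample of $p$ and let $p_1\in\cP$.
Concatenate independent paths of durations $n=1,2,\dots$, the $n$th being $(X_s)_{0\leq s<n}$ under $\Q_n^{p_1}$.
At time $t=N(N+1)/2$, the new process satisfies
\[
\E e^{L_t(p')-L_t(p_1)}=\prod_{n=1}^N\frac{Z_n(p')}{Z_n(p_1)},
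\]
and the logarithm of the left-hand side changes by $O(N)$ before the next such time.
Since $\sum_{n\leq N}r(n)=o(N^2)$, this process is a sample of $p_1$.

Finally, for a sequence of almost surely distinct variables we may take $\Sigma=\{1\}$.
Then $V_\kappa''=V_\kappa'$ on a dense subset of $K\times J$, hence everywhere, and each $V_\kappa'$ is a multiple of $e^u$.
If $K$ contains two points, then $G'$ is a positive multiple of $e^u$, which means that $e^\ell$ is affine.
If $K$ is a point, then \eqref{mass} shows that $\II_{e^\ell}$ is constant on $\cP$.
Given $z,z'\in I$, choose $p\in\cP$ equal to $z$ and $z'$ on disjoint sets $A$ and $A'$ of the same small positive measure.
Differentiating along $p+\ve(\one_A-\one_{A'})$ gives $(e^\ell)'(z)=(e^\ell)'(z')$.
\end{proof}

We apply the theorem to power functions.
Set $\ln_q(z)\coloneqq\int_1^zw^{-q}\,dw$.

\begin{corollary}\label{power}
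Let $\mu$ be a nonatomic probability measure, $I=(0,\infty)$, $\tau(z)=z^a$ and $\ell=\ln_q$, where $a,q>0$.
Then $(h,\tau)$-samples exist if and only if $q\geq1$ and either $a\leq1$ or $a=q$.
\end{corollary}
\begin{proof}
We have $V_\kappa'=G^a+\kappa G^q$, and $0\in K$ since the constant function $1$ belongs to $\cP$.
If $q<1$, then $G^a$ tends to $0$ at the finite point $\inf J$.
This is impossible for the Laplace transform of a nonzero measure.

Let $q\geq1$ and $b>0$.
Then $G^b$ is the Laplace transform of a measure $\nu_b$, namely the gamma law with shape $b/(q-1)$ and scale $q-1$ if $q>1$, and the point mass at $b$ if $q=1$.
By uniqueness, (iv) means that $\nu_a+\kappa\nu_q\geq0$ for all $\kappa\in K$.
This holds for $a\leq1$, since then $\kappa(p)\geq0$ by Jensen's inequality.
It holds for $a=q$, since then $1+\kappa(p)=1/\II_\chi(p)$.
If $a>1$ and $a\neq q$, then $K$ contains a negative number, whereas $\nu_a$ dominates no positive multiple of $\nu_q$.
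\end{proof}

\begin{remark}
\begin{enumerate}
\item
The function $r$ in Definition~\ref{sample} may be any sublinear function, but it must be common to all $p'$.
To see this, let $\tau=\mathrm{id}_I$ and let $h$ be arbitrary.
By the separability of $L^1(\mu)$, there is a sequence $(p_j)$ in $\cP$ with $p_1=p$ and $\inf_jD_{h,\tau}(p_j,p')=0$ for all $p'\in\cP$.
Concatenate independent paths, the $n$th having occupation measure $np_j\mu$ with probability proportional to $e^{-nD_{h,\tau}(p_j,p)}$ for $j\leq n$.
The $n$th path multiplies $Z_t(p')$ by
\[
\sum_{j\leq n}e^{-nD_{h,\tau}(p_j,p')}\Big/\sum_{j\leq n}e^{-nD_{h,\tau}(p_j,p)}=e^{o(n)} .
\]
Thus $\log Z_t(p')=o(t)$ for each $p'$, whether or not (iv) holds.
\item
If $\kappa(p)$ is an endpoint of a nondegenerate interval $K$, then Theorem~\ref{main} provides a sample of $p$ but makes no claim of stationarity.
\end{enumerate}
\end{remark}

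\section{Proof of Theorem~\ref{limit}}\label{pf2}
The proof is the usual change of measure of large deviation theory (see \cite[Section~2.3]{DZ}).

\begin{proof}[Proof of Theorem~\ref{limit}]
Let $p'\in\cP$, let $f$ be bounded and Borel, and let $a>0$.
By Lemma~\ref{deriv}, we can fix a small $\lambda>0$ with $\Lambda_{p'}(\lambda f)\leq\lambda\left(\int_\cX f\,\widehat{p'}\,d\mu+a/2\right)$.
Markov's inequality and \eqref{tilt} give
\[
\Q_t^{p'}\left(\frac{\xi_t(f)}t\geq\int_\cX f\,\widehat{p'}\,d\mu+a\right)\leq e^{-\lambda at/2+o(t)} .
\]
Taking $f=\pm T_i$, we see that $\Q_t^{p'}(E_{t,\ve}(p'))\to1$ exponentially fast.
For $p'=p$ we have $\Q^p_t=\PP$, so the Borel--Cantelli lemma yields $t^{-1}\xi_t(T)\to\eta(p)$ almost surely along the integers.
The convergence extends to real $t$ because $T$ is bounded.

Suppose that $u_{p'}-u_p$ is an affine function of $T$.
By \eqref{LL} and \eqref{Dform},
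\begin{equation}\label{window}
\left|L_t(p')-L_t(p)-t\Dbar(p',p)\right|\leq C\ve t\quad\text{on }E_{t,\ve}(p'),
\end{equation}
with $C$ independent of $\ve$.
The definition of $\Q_t^{p'}$ then gives
\[
\left|\log\PP(E_{t,\ve}(p'))+t\Dbar(p',p)\right|\leq C\ve t+\left|\log Z_t(p')\right|+\left|\log\Q_t^{p'}(E_{t,\ve}(p'))\right|,
\]
which proves \eqref{sanov}.
\end{proof}

\begin{remark}
Taking expectations shows that a stationary sample of $p$ is identically distributed with law $\widehat p\mu$.
For an $(h,\tau)$-exponential family in $\cP$, the potential $\Psi\coloneqq\psi-\II_{s^\star}$ is the limiting cumulant generating function, that is,
\[
\frac1t\log\E\exp\left\langle\theta(p')-\theta(p),\xi_t(T)\right\rangle\to\Psi(p')-\Psi(p).
\]
\end{remark}

\section{Proof of Theorem~\ref{renewal}}\label{pf3}
In this section $\mu$ is $\sigma$-finite and \eqref{super} holds.
Exponential tilting of renewal processes is classical (see \cite{KS,LMZ}).
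What we use is that the equation for the free energy of a renewal process coincides with the equation $\int_\cX G(\langle\theta,T\rangle-c-\psi)\,d\mu=1$ for the deformed normalization.

The first marginal of $R_p$ is $G(u_p)\mu=p\mu$, and
\[
\int\beta\,dR_p=\int_\cX G'(u_p)\,d\mu=\II_\chi(p).
\]
The functions $G$ and $G'$ are log-convex, so $G(u+2\delta)/G(u)$ and $G''(u)/G'(u)$ are nondecreasing in $u$.
If $\sup u_p\leq\bar u$ and $\bar u+2\delta\in J$, it follows that
\begin{equation}\label{tails}
\int e^{2\delta\beta}\,dR_p\leq\frac{G(\bar u+2\delta)}{G(\bar u)},\qquad\frac{G''(u_p)}{G'(u_p)}\leq\frac{G''(\bar u)}{G'(\bar u)} .
\end{equation}
In particular, $\II_\chi(p)<\infty$ for $p\in\cP^b$, and the stationary concatenation $\PP_p$ is defined.
The $\sigma$-field $\cF_t$ is generated by $S$, $N_t$ and $(Y_k,B_k)_{0\leq k\leq N_t}$.
Since $(s^\star)'=-1$, the integrand in \eqref{div} equals $(u_{p'}-u_p)\chi(p')-(p'-p)$.
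Hence
\begin{equation}\label{escortD}
\Dbar(p',p)=\frac{D_{h,\tau}(p',p)}{\II_\chi(p')}=\int_\cX(u_{p'}-u_p)\,\widehat{p'}\,d\mu .
\end{equation}

Fix $p,p'\in\cP^b$ and set $f\coloneqq u_{p'}-u_p$.
We have $dR_{p'}=e^{\beta f(x)}dR_p$, and $N_t$ is a finite stopping time.
Therefore
\begin{equation}\label{ratio}
\frac{d\PP_{p'}}{d\PP_p}\bigg|_{\cF_t}=\frac{\II_\chi(p)}{\II_\chi(p')}\exp\left(\sum_{k=0}^{N_t}B_kf(Y_k)\right)=\frac{\II_\chi(p)}{\II_\chi(p')}\,e^{\xi_t(f)+b_t(f)} .
\end{equation}
Here $b_t(f)\coloneqq a_0^-f(X_0)+a_t^+f(X_t)$, where $a_s^-$ and $a_s^+$ are the elapsed and the remaining time of the stay covering $s$.
By stationarity, the law of each of these two terms does not depend on $t$.
In particular, $(b_t(f))_{t\geq0}$ is tight for every Borel function $f$.

\begin{lemma}\label{bounds}
The function $t\mapsto\log Z_t(p')$ is bounded.
For fixed $p$, the bound is uniform over all $p'$ with $\|f\|$ sufficiently small.
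If $\phi$ is bounded and $\int_\cX e^\phi p'\,d\mu<1$, then
\[
z_\phi(t)\coloneqq\E_p\exp\left(\xi_t(f)+\sum_{0<k<N_t}\phi(Y_k)\right)
\]
decays exponentially as $t\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{tails}, there is $\delta>0$ such that
\[
w(a)\coloneqq R_p(\{\beta>a\})+R_{p'}(\{\beta>a\})\leq Ce^{-2\delta a}\quad\text{for }a\geq0 .
\]
For any bounded $\phi$, let $F_\phi$ be the second marginal of $e^{\phi(x)}R_{p'}$, and set $U_\phi\coloneqq\sum_{k\geq0}F_\phi^{*k}$.
We decompose $z_\phi(t)$ according to the value of $N_t$.
Each complete stay contributes a factor $F_\phi$ to a convolution.
For the two incomplete stays we use $e^{af}\leq1+e^{\beta f}$ for $0\leq a\leq\beta$.
This gives
\begin{equation}\label{conv}
\II_\chi(p)z_\phi(t)\leq\int_t^\infty w(a)\,da+\int_{[0,t]}(w*w)(t-s)\,dU_\phi(s)\leq C\int_{[0,t]}e^{-\delta(t-s)}\,dU_\phi(s),
\end{equation}
where the last step uses $U_\phi(\{0\})=1$.

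For $\phi=0$ we have $z_0(t)=Z_t(p')$, and $U_0$ is a renewal measure.
Hence
\[
U_0([s,s+1])\leq U_0([0,1])\leq e\int e^{-s}\,dU_0(s)=\frac e{1-\int_\cX G(u_{p'}-1)\,d\mu}<\infty,
\]
so $Z_t(p')$ is bounded above.
On the other hand, \eqref{ratio} gives
\begin{equation}\label{lower}
\E_p\left[e^{\xi_t(f)}\one_E\right]=\frac{\II_\chi(p')}{\II_\chi(p)}\,\E_{p'}\left[e^{-b_t(f)}\one_E\right]\quad\text{for }E\in\cF_t .
\end{equation}
By tightness, $Z_t(p')$ is bounded away from $0$.

If $\|f\|\leq1/2$ is small, then \eqref{tails} holds uniformly for $p'$, and
\[
\int_\cX G(u_{p'}-1)\,d\mu\leq\int_\cX G(u_p-\tfrac12)\,d\mu<1,\qquad\II_\chi(p')\geq\int_\cX G'(u_p-\tfrac12)\,d\mu>0 .
\]
Moreover, $\E_{p'}e^{-b_t(f)}\geq\exp(-\|f\|\,\E_{p'}B_0)$ by Jensen's inequality, and $\E_{p'}B_0\leq\sup G''(u_{p'})/G'(u_{p'})$.
Thus both bounds are uniform.

If $F_\phi$ has mass less than $1$, choose $\alpha\in(0,\delta)$ with $\int e^{\alpha s}\,dF_\phi(s)<1$.
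Then $\int e^{\alpha s}\,dU_\phi(s)<\infty$, and \eqref{conv} gives $z_\phi(t)\leq Ce^{-\alpha t}$.
\end{proof}

The next lemma shows that no moment assumption on $T$ is needed.

\begin{lemma}\label{regular}
Let $\cM\subset\cP^b$ be an $(h,\tau)$-exponential family.
Then $\II_\chi$ is smooth on $\cM$, $\eta=(\partial_i\psi)_{i=1}^n$, and
\[
\partial_i\partial_j\psi|_p=\frac1{\II_\chi(p)}\int\beta^2\left(T_i(x)-\eta_i(p)\right)\left(T_j(x)-\eta_j(p)\right)dR_p(x,\beta).
\]
This matrix is finite and positive definite.
\end{lemma}
\begin{proof}
Consider the convex function
\[
F(\theta,\lambda)\coloneqq\iint e^{\beta(\langle\theta,T(x)\rangle-c(x)-\lambda)}\,d\mu(x)\,d\nu(\beta).
\]
It is at most $1$ on the epigraph of $\psi$ over the open set $\theta(\cM)$.
By \eqref{tails}, it is finite at a point directly below $(\theta(p),\psi(p))$.
Hence $(\theta(p),\psi(p))$ is an interior point of $\{F<\infty\}$, where a Laplace transform may be differentiated under the integral sign.
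We have $\II_\chi=-\partial_\lambda F$ on the graph of $\psi$, and differentiating $F(\theta,\psi)=1$ once and twice gives the two formulas.
Positive definiteness follows from the linear independence of $1,T_1,\dots,T_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{renewal}]
The pair $(Y_0,B_0)$ has law $\beta R_p/\II_\chi(p)$, whose first marginal is $\widehat p\mu$.
Together with Lemma~\ref{bounds}, this proves Claim~\eqref{r1}.

If $\Dbar(p',p)<\infty$, then $f\in L^1(\widehat{p'}\mu)$.
The conditional mean of $B_0$ given $X_0$ under $\PP_{p'}$ is $G''(u_{p'})/G'(u_{p'})$, which is bounded.
Hence $\E_{p'}b_t(f)=\E_{p'}[B_0f(X_0)]$ is finite and independent of $t$.
Claim~\eqref{r2} follows by integrating the logarithm of \eqref{ratio} and using \eqref{escortD}.

We turn to Claim~\eqref{r3}.
Birkhoff's ergodic theorem gives $t^{-1}\xi_t(T)\to\eta(p)$ almost surely.
By Lemma~\ref{regular}, $\eta$ is a local diffeomorphism.
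Thus, for large $t$, we have $t^{-1}\xi_t(T)=\eta(p_t)$ with $p_t\in\cM$ and $p_t\to p$.
For every $p''\in\cM$, \eqref{family} and \eqref{escortD} give
\[
L_t(p_t)-L_t(p'')=t\Dbar(p_t,p''),
\]
so $p_t$ is the unique maximizer.
Next, set
\[
\Xi_t\coloneqq\frac{\xi_t(T)-t\eta(p)}{\sqrt t}=\frac1{\sqrt t}\sum_{k=0}^{N_t}B_k\left(T(Y_k)-\eta(p)\right)-\frac{b_t(T-\eta(p))}{\sqrt t}.
\]
By Lemma~\ref{regular}, the summands with $k\geq1$ are i.i.d.\ and centered with covariance $\II_\chi(p)g$.
Also $N_t/t\to1/\II_\chi(p)$ almost surely.
Anscombe's central limit theorem for random sums \cite[Chapter~1]{G} shows that $\Xi_t$ converges in law to $\mathcal N(0,g)$.
Since $g$ is the Jacobian matrix of $\eta$,
\[
\sqrt t\,(\theta(p_t)-\theta(p))=g^{-1}\Xi_t+o_{\PP_p}(1).
\]
If $\theta(p'')=\theta(p)+v/\sqrt t$ with $v\in\R^n$, then \eqref{ratio}, tightness and Taylor's formula for $\psi$ give
\[
\log\frac{d\PP_{p''}}{d\PP_p}\bigg|_{\cF_t}=\langle v,\Xi_t\rangle-\frac12\langle v,gv\rangle+o_{\PP_p}(1).
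\]
This is local asymptotic normality with Fisher information $g$.

Finally we prove Claim~\eqref{r4}.
The estimate \eqref{window} remains valid by \eqref{escortD}.
By Claim~\eqref{r3}, $\PP_{p'}(E_{t,\ve}(p'))\to1$.
Hence, by tightness and Lemma~\ref{bounds}, the quantity \eqref{lower} with $E=E_{t,\ve}(p')$ lies between two positive constants for large $t$.
This gives
\[
\left|\log\PP_p(E_{t,\ve}(p'))+t\Dbar(p',p)\right|\leq C\ve t+O(1),
\]
and \eqref{sanov} follows.
Set $\phi\coloneqq\lambda\left(\varphi-\int_\cX\varphi p'\,d\mu-a\right)$, where $\lambda>0$ is so small that $\int_\cX e^\phi p'\,d\mu<1$.
By Markov's inequality, \eqref{window} and the last estimate,
\[
\PP_p\left(\sum_{0<k<N_t}\phi(Y_k)\geq0\ \middle|\ E_{t,\ve}(p')\right)\leq e^{2C\ve t+O(1)}z_\phi(t).
\]
For small $\ve$, the right-hand side tends to $0$ by Lemma~\ref{bounds}.
The event on the left contains $\{N_t\leq1\}$.
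The same argument for $-\varphi$ completes the proof.
\end{proof}

\begin{remark}\label{gauss}
\begin{enumerate}
\item
Let $\tau=\chi$, $\inf I=0$ and $\chi(z)\to0$ as $z\downarrow0$.
In the setting of Theorem~\ref{main}, Condition~(iv) then says that $G'(u)=\int e^{\beta u}d\rho$ for some $\rho$.
Letting $u\downarrow\inf J$ forces $\inf J=-\infty$ and $\rho(\{0\})=0$, and integration gives \eqref{super} with $d\nu=\beta^{-1}d\rho$.
So for these deformations the renewal process exists whenever any sample does.
\item
Let $q>1$, $d(q-1)<2$, $\ell=\ln_q$ and $\tau(z)=z^q$.
Then \eqref{super} holds with $\nu$ the gamma law of shape $1/(q-1)$ and mean $1$.
The $q$-Gaussian densities on $\R^d$ are bounded, so Theorem~\ref{renewal} applies to the whole family $\cM_{q,d}$ of \cite[Section~7]{MT}, with $T(x)=(x_i,x_ix_j)_{i\leq j}$.
The process draws a point $x$ from $p$ and stays there for a gamma distributed time with shape $1/(q-1)$ and mean $p(x)^{q-1}$.

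By contrast, the dependent variables in \cite[Section~7]{MT} have multivariate Student laws, so they are Gaussian with one common random scale.
The averages of $x_i^2$ along that sequence therefore have a random limit.
\end{enumerate}
\end{remark}

\section{Holding times}\label{hold}
We return to a finite nonatomic measure $\mu$ and a general pair $(h,\tau)$.
For a stationary process, let $H_s\in[0,\infty]$ be the Lebesgue measure of $\{s'\in\R\mid X_{s'}=X_s\}$.
We show that the measure $\rho_{\kappa(p)}$ in Theorem~\ref{main} can be read off from these repeated values.

\begin{theorem}\label{ties}
Consider a stationary ergodic $(h,\tau)$-sample of $p\in\cP$.
Assume that $\log Z_t(p')$ is bounded uniformly over $t\geq0$ and over all $p'\in\cP$ with $\|u_{p'}-u_p\|$ sufficiently small.
Then the law of $(X_0,H_0)$ is
\[
e^{\beta\ell(p(x))}\,d\mu(x)\,d\rho_{\kappa(p)}(\beta).
\]
\end{theorem}
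\begin{proof}
By \eqref{tilt}, the assumption of Lemma~\ref{color} holds for $\Q=\PP$, with $\delta$ and $M$ independent of $t$.
Fix a Borel set $A$ and $v\in(-\delta,0)$, and set $k_v(\infty)\coloneqq0$.
Let $H_s^{(N)}$ be the time spent at $X_s$ during $[s-N,s+N]$.
For $N\leq s\leq t-N$, we have $H_s^{(N)}\leq H_s^t\leq H_s$.
Since $k_v$ is bounded and nondecreasing, we may apply the ergodic theorem to both bounds and then let $N\to\infty$.
This gives
\[
\frac1t\int_0^t\one_A(X_s)k_v(H^t_s)\,ds\to\E\left[\one_A(X_0)k_v(H_0)\right]\quad\text{almost surely}.
\]
Apply Lemma~\ref{color} with $\pi$ the point mass at $v$ and $\ve=a/t$, where $a>0$.
Letting $t\to\infty$ and using Lemma~\ref{deriv} and bounded convergence, we obtain
\[
a\left|\E\left[\one_A(X_0)k_v(H_0)\right]-\int_A\left(V_{\kappa(p)}(u_p+v)-V_{\kappa(p)}(u_p)\right)d\mu\right|\leq M .
\]
Since $a$ is arbitrary, the difference vanishes.
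Differentiation in $v$ yields
\[
\E\left[\one_A(X_0)\one_{\{H_0<\infty\}}e^{vH_0}\right]=\int_A\int e^{\beta v}e^{\beta u_p(x)}\,d\rho_{\kappa(p)}(\beta)\,d\mu(x).
\]
The uniqueness of the Laplace transform identifies the law of $(X_0,H_0)$ on $\{H_0<\infty\}$.
Its total mass is $1$ by \eqref{mass}, so $H_0<\infty$ almost surely.
\end{proof}

\begin{remark}
Under \eqref{super}, the renewal process satisfies the assumption of Theorem~\ref{ties} by Lemma~\ref{bounds}, and $d\rho_{\kappa(p)}=\beta\,d\nu/\II_\chi(p)$.
Hence, for every stationary ergodic sample satisfying that assumption, the current state and the total time spent there have the same joint law as for the renewal process.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AOM} S.~Amari, A.~Ohara and H.~Matsuzoe, \emph{Geometry of deformed exponential families: invariant, dually-flat and conformal geometries}, Physica A \textbf{391} (2012), 4308--4319.
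\bibitem{BHHJ} A.~Basu, I.~R.~Harris, N.~L.~Hjort and M.~C.~Jones, \emph{Robust and efficient estimation by minimising a density power divergence}, Biometrika \textbf{85} (1998), 549--559.
\bibitem{BeC} C.~Beck and E.~G.~D.~Cohen, \emph{Superstatistics}, Physica A \textbf{322} (2003), 267--275.
\bibitem{BC} M.~Broniatowski and Z.~Cao, \emph{Weighted sampling, maximum likelihood and minimum divergence estimators}, arXiv:1207.6606.
\bibitem{BS} M.~Broniatowski and W.~Stummer, \emph{A precise bare simulation approach to the minimization of some distances. I. Foundations}, IEEE Trans. Inform. Theory \textbf{69} (2023), 3062--3120.
\bibitem{CFS} I.~P.~Cornfeld, S.~V.~Fomin and Ya.~G.~Sinai, \emph{Ergodic theory}, Springer, 1982.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.
\bibitem{FY} D.~Ferrari and Y.~Yang, \emph{Maximum L$q$-likelihood estimation}, Ann. Statist. \textbf{38} (2010), 753--783.
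\bibitem{G} A.~Gut, \emph{Stopped random walks}, 2nd ed., Springer, 2009.
\bibitem{Ka} O.~Kallenberg, \emph{Probabilistic symmetries and invariance principles}, Springer, 2005.
\bibitem{Ki} J.~F.~C.~Kingman, \emph{Poisson processes}, Oxford University Press, 1993.
\bibitem{KS} U.~K\"uchler and M.~S{\o}rensen, \emph{Exponential families of stochastic processes}, Springer, 1997.
\bibitem{LMZ} R.~Lefevere, M.~Mariani and L.~Zambotti, \emph{Large deviations for renewal processes}, Stochastic Process. Appl. \textbf{121} (2011), 2243--2271.
\bibitem{MT} H.~Matsuzoe and A.~Takatsu, \emph{Divergence and deformed exponential family}, arXiv preprint, December 2025.
\bibitem{MTKE} N.~Murata, T.~Takenouchi, T.~Kanamori and S.~Eguchi, \emph{Information geometry of $U$-Boost and Bregman divergence}, Neural Comput. \textbf{16} (2004), 1437--1481.
\bibitem{N} J.~Naudts, \emph{Estimators, escort probabilities, and $\phi$-exponential families in statistical physics}, arXiv:math-ph/0402005.
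\bibitem{NZ} J.~Naudts and J.~Zhang, \emph{Rho--tau embedding and gauge freedom in information geometry}, Inf. Geom. \textbf{1} (2018), 79--115.
\bibitem{Sch} K.~Schm\"udgen, \emph{The moment problem}, Springer, 2017.
\bibitem{SS1} H.~Suyari and A.~M.~Scarfone, \emph{$\alpha$-divergence derived as the generalized rate function in a power-law system}, arXiv:1405.2562.
\bibitem{SS2} H.~Suyari and A.~M.~Scarfone, \emph{A constructive approach to $q$-Gaussian distributions: $\alpha$-divergence as rate function and generalized de Moivre--Laplace theorem}, arXiv:2603.21391.
\bibitem{ST} H.~Suyari and M.~Tsukada, \emph{Law of error in Tsallis statistics}, IEEE Trans. Inform. Theory \textbf{51} (2005), 753--757.
\bibitem{W} D.~V.~Widder, \emph{The Laplace transform}, Princeton University Press, 1941.
\end{thebibliography}
\end{document}
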